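\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,natbib}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{coro}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{defn}{Definition}[section]
\newtheorem{rmq}{Remark}
\newtheorem*{example*}{Example}

\newcommand{\risk}{\mathcal{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\XX}{\mathcal{X}}
\newcommand{\YY}{\mathcal{Y}}
\newcommand{\FF}{\mathcal{F}}
\DeclareMathOperator{\sign}{sign}

\title{The Exact Price of Convexity in Adversarial Classification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Meunier et al.\ (2022) showed that convex margin losses are inconsistent for adversarial classification: along a minimizing sequence, the adversarial risk can stay $1/2$ above its optimum. We study how much of this failure is due to convexity itself:
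\begin{center}
\emph{How close to the adversarial Bayes risk can a convex surrogate be guaranteed to get?}
\end{center}
We allow any convex loss and any vector-valued score. The decision at a point may read the score at that point together with $k$ real parameters shared by all points, and the learner may keep the best of $m$ decision rules. We prove that the optimal worst-case excess risk is exactly $\frac{1}{2m(k+1)}$. The lower bound follows from a fixed point argument and assumes no continuity of the decision rules. The upper bound comes from explicit, differentiable, jointly convex losses, which satisfy a linear risk bound independent of the distribution, the dimension and the attack radius. Finally, we show that the obstruction is topological. With one decision rule, the lower bound holds for every continuous surrogate whose sublevel sets are $k$-connected, whereas $(k-1)$-connected sublevel sets are compatible with exact consistency.
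\end{abstract}

\section{Introduction}

A classifier is robust at a labelled point if it returns the correct label on a whole ball around that point. The probability that this fails is the adversarial risk. Since this risk is hard to optimize directly, one usually trains a score by minimizing a surrogate risk and then thresholds the score. Without an adversary, the usual convex surrogates are \emph{consistent}: their minimizing sequences also minimize the classification risk \citep{zhang2004,bartlett2006}.

\citet{meunier2022} showed that an adversary destroys this property for every convex margin loss. Their counterexample is a single input carrying both labels with equal probability. The optimal score lies on the threshold, so an almost optimal score can take both signs on the ball and lose both labels. The risk is then $1$ instead of $1/2$. They proposed to give up convexity and use shifted odd losses, which push the score away from the threshold. \citet{frank2023} later proved these losses consistent.

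There is another possible remedy, which is to move the threshold away from the scores. The right position for the threshold depends on the distribution. It must therefore be learned within the convex program, or selected afterwards from a list. The counterexample does not say how much can be gained in this way. In fact, a single learned parameter solves every problem with one input (Remark~\ref{rmq:cal}), so calibration cannot answer the question.

\textbf{Objective \& Contributions.}
We determine how far the impossibility result of \citet{meunier2022} extends and how far it can be circumvented. In Section~\ref{sec:notions}, we define surrogates with $k$ shared parameters and $m$ decision rules. Margin losses have $k=0$ and $m=1$. In Section~\ref{sec:convex}, we prove that the best worst-case excess risk of a convex surrogate is
\[
\frac{1}{2m(k+1)},
\]
and that the best approximation factor is $1+\frac1{m(k+1)}$, both understood as infima. Thus no finite $k$ and $m$ restore consistency. On the other hand, one convex program followed by one fixed deterministic decision rule can come arbitrarily close to the adversarial Bayes risk, uniformly over all distributions and dimensions. In Section~\ref{sec:topo}, we drop convexity and identify, for $m=1$, the exact degree of connectivity of the sublevel sets at which consistency becomes impossible. All proofs are in the appendix.

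\section{Notions of Surrogate and Consistency Gap}
\label{sec:notions}

We work in the setting of \citet{meunier2022}. The input space $(\XX,d)$ is a proper Polish metric space and $\YY=\{-1,+1\}$. We fix $\varepsilon>0$ and assume that every closed ball $B_\varepsilon(x)$ has at least two points. We use the convention $\sign(0)=1$.

\subsection{Notations and Preliminaries}

\begin{defn}[Adversarial risk]
For a Borel probability distribution $\PP$ on $\XX\times\YY$ and a Borel classifier $h:\XX\to\YY$, let
\[
\risk_{\varepsilon,\PP}(h)=\PP\big[\exists x'\in B_\varepsilon(x),\ h(x')\neq y\big],
\qquad
\risk^\star_{\varepsilon,\PP}=\inf_h\risk_{\varepsilon,\PP}(h).
\]
\end{defn}

The supremum of a Borel function over $B_\varepsilon(x)$ is universally measurable in $x$ \citep[Proposition~2.1]{meunier2022}, so these quantities are well defined. The two constant classifiers show that $\risk^\star_{\varepsilon,\PP}\le 1/2$.

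\subsection{Existing Results for Margin Losses}

A margin loss $\phi$ defines the surrogate $\sup_{x'\in B_\varepsilon(x)}\phi(yf(x'))$, used with the classifier $\sign f$. Consistency of such surrogates is characterized as follows.

\begin{thm}[\citet{frank2023}]
Let $\XX$ be a finite-dimensional normed space, and let $\phi$ be continuous and non-increasing with limit $0$ at $+\infty$. Then $\phi$ is adversarially consistent if and only if $\inf_\alpha\frac12(\phi(\alpha)+\phi(-\alpha))<\phi(0)$.
\end{thm}

The necessity of the condition goes back to \citet{meunier2022}, and no convex function satisfies it. For convex margin losses, the available guarantees for $\sign f$ either restrict the distribution or contain an additive term that can be as large as $1/2$ \citep{frank2024,frank2025}. Our proofs do not use these results.

\subsection{Surrogates with Shared Parameters}

We now enlarge the class of surrogates. The definition distinguishes what a decision reads locally from what all decisions read in common.

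\begin{defn}[$(k,m)$-surrogate]
\label{def:surrogate}
Let $k\ge0$ and $m\ge1$. A \emph{$(k,m)$-surrogate} consists of:
\begin{enumerate}
\item a real vector space $W$ and a vector space $\FF$ of \emph{scores} $f:\XX\to W$, such that any values on any finite subset of $\XX$ are taken by some $f\in\FF$;
\item a non-empty convex set $S\subset\RR^k$ of \emph{shared parameters}, where $\RR^0=\{0\}$;
\item a \emph{loss} $L:\XX\times\YY\times(\FF\times S)\to[0,\infty)$, universally measurable in $(x,y)$;
\item \emph{decision rules} $\psi_1,\dots,\psi_m:\XX\times W\times S\to\YY$ such that, for each $\theta=(f,s)$, the classifiers $h_j^\theta(x)=\psi_j(x,f(x),s)$ are Borel.
\end{enumerate}
The surrogate is \emph{convex} if $\theta\mapsto L(x,y,\theta)$ is convex for all $(x,y)$.
\end{defn}

For instance, $\FF$ may be the space of Borel functions, of continuous functions, or the Hilbert space of a strictly positive definite kernel. The space $W$ may have infinite dimension. The loss need not be a supremum over a ball, and it may depend on the values of $f$ everywhere. Biases and learned thresholds are examples of shared parameters. We require $L$ to be finite because an infinite penalty could force a coordinate of $f$ to be constant, which would create an uncounted shared parameter.

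We write $\risk_{L,\PP}(\theta)=\EE_\PP[L(x,y,\theta)]$ and $\risk^\star_{L,\PP}=\inf_\theta\risk_{L,\PP}(\theta)$. A sequence $(\theta_t)_t$ is \emph{minimizing} for $\PP$ if $\risk_{L,\PP}(\theta_t)\to\risk^\star_{L,\PP}<\infty$.

\begin{defn}[Consistency gap]
The \emph{gap} of a $(k,m)$-surrogate is the supremum, over all $\PP$ and all sequences $(\theta_t)_t$ that are minimizing for $\PP$, of
\[
\limsup_{t\to\infty}\ \min_{1\le j\le m}\risk_{\varepsilon,\PP}(h_j^{\theta_t})-\risk^\star_{\varepsilon,\PP}.
\]
\end{defn}

For $m=1$, a zero gap is consistency in the usual sense. For $m>1$, the minimum over $j$ models an ideal validation step among $m$ candidates.

\begin{rmq}[Calibration does not control the gap]
\label{rmq:cal}
Take $k=m=1$, $S=\RR$, $L(x,y,(f,s))=\log(1+e^{-ys})$ and $\psi_1=\sign s$. This convex surrogate only outputs constant classifiers. It is nevertheless calibrated, that is, consistent for every distribution with a single input, because a constant classifier is optimal for such distributions. For $k\ge1$, a lower bound must therefore involve several inputs at once.
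\end{rmq}

\section{Solving the Convex Case}
\label{sec:convex}

In this section we state the optimal gap, and then the negative and positive results from which it follows. From now on,
\[
n:=m(k+1).
\]

\subsection{The Optimal Gap}

\begin{thm}[Price of convexity]
\label{thm:main}
Assume that $\XX$ contains $n$ pairwise disjoint balls of radius $\varepsilon$. Then the infimum of the gap over all convex $(k,m)$-surrogates is $\frac1{2n}$.
\end{thm}

The assumption holds for all $k$, $m$ and $\varepsilon$ in every normed space of finite positive dimension, including the real line. The theorem follows from Theorems~\ref{thm:lower} and~\ref{thm:upper} below and from $\risk^\star_{\varepsilon,\PP}\le1/2$. It shows that $k$ real parameters trained by convex minimization are worth exactly a choice among $k+1$ candidates, and that the two resources multiply. The dimension of the score plays no role.

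\subsection{Negative results}

\begin{thm}[Lower bound]
\label{thm:lower}
Assume that $\XX$ contains $n$ pairwise disjoint balls of radius $\varepsilon$. For every convex $(k,m)$-surrogate, there are a distribution $\PP$ with $n$ inputs and a minimizing sequence $(\theta_t)_t$ such that, for all $t$ and $j$,
\[
\risk_{\varepsilon,\PP}(h_j^{\theta_t})\ \ge\ \risk^\star_{\varepsilon,\PP}+\frac1{2n}\ \ge\ \Big(1+\frac1n\Big)\risk^\star_{\varepsilon,\PP}.
\]
\end{thm}

The proof is in Appendix~\ref{app:lower}. Its idea is as follows. We cover $\RR^k$ by small cubes of $k+1$ colours, so that cubes of the same colour are disjoint. To each pair of a colour and a decision rule we assign one input of mass $1/n$. Whenever the shared parameter lies in a cube of its colour, this input adjusts its label probability to contradict its decision rule. Convexity lets almost optimal parameters depend continuously on the label probabilities, so the adjustment has a fixed point. At the fixed point, each rule either predicts the wrong label at one input or can be made to predict both labels on its ball.

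The case $n=1$ already extends Corollary~3.1 of \citet{meunier2022} from margin losses to general losses.

\begin{coro}
No finite non-negative loss $L(x,y,f)$ that is convex in the Borel function $f:\XX\to\RR$ is calibrated for the adversarial $0/1$ loss of $\sign f$.
\end{coro}

\subsection{Positive results}
\label{sec:positive}

We now build a matching surrogate with a real-valued score. Fix $\gamma\in(0,1]$ and set
\[
\tau=\frac\gamma{12},\qquad
\omega=\frac{2\tau}{(k+1)(m+5)},\qquad
\kappa=\frac{\omega^2}{12},\qquad
p_{i,l}=\frac12-\tau+\big(i(m+5)+l+2\big)\omega,
\]
for $0\le i\le k$ and $-2\le l\le m+3$. The $k+1$ \emph{blocks} $[p_{i,-2},p_{i,m+3}]$ tile the interval $J=[\frac12-\tau,\frac12+\tau]$.

Let $\beta_i:[0,1]\to[0,1]$ be a $C^2$ function that vanishes outside block $i$, equals $1$ on the \emph{plateau} $[p_{i,-1},p_{i,m+2}]$, and satisfies $|\beta_i''|\le6/\omega^2$. Rescaled copies of $6t^5-15t^4+10t^3$ on the two remaining intervals give such a function. Let $S$ be the probability simplex with vertices $e_0,\dots,e_k$, which we identify affinely with a convex subset of $\RR^k$. With $\|\cdot\|$ the Euclidean norm of $\RR^{k+1}$, define
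\[
H_s(c)=c(1-c)+\kappa\sum_{i=0}^k\beta_i(c)\,\|s-e_i\|^2,
\qquad
\varphi(y,u,s)=\max_{c\in[0,1]}\big\{(c-\mathbf 1_{y=1})u+H_s(c)\big\}.
\]

\begin{defn}[Moving threshold surrogate]
\label{def:moving}
Let $\FF$ be the space of bounded Borel functions $\XX\to\RR$, and let $i(s)$ be the first index of a smallest coordinate of $s$. The \emph{moving threshold surrogate} is given by
\[
L(x,y,(f,s))=\sup_{x'\in B_\varepsilon(x)}\varphi(y,f(x'),s),
\qquad
\psi_j(x,u,s)=\sign\big(u-(2p_{i(s),j}-1)\big),\quad 1\le j\le m.
\]
\end{defn}

\begin{thm}[Upper bound]
\label{thm:upper}
The function $\varphi$ is non-negative, and it is jointly convex and continuously differentiable in $(u,s)$. The moving threshold surrogate is a convex $(k,m)$-surrogate, and for every $\PP$ and every $\theta$,
\[
\frac1m\sum_{j=1}^m\risk_{\varepsilon,\PP}(h_j^\theta)\ \le\ \Big(1+\frac1n+\gamma\Big)\risk^\star_{\varepsilon,\PP}
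+n^2\Big(\frac{32}\gamma\Big)^3\big(\risk_{L,\PP}(\theta)-\risk^\star_{L,\PP}\big).
\]
\end{thm}

The proof is in Appendix~\ref{app:upper}. Intuitively, the optimal $s_i$ is proportional to the mass of points whose label probability, after an optimal attack, falls in block $i$. The decision rules put their thresholds in the lightest block. Few balls can then contain scores on both sides of a threshold.

The bound concerns the average over $j$. Validation is therefore unnecessary: a uniformly random rule matches, in expectation, the lower bound proved for the best rule. Moreover, $\varphi$ is non-increasing in $yu$. The inner maximization is thus the usual attack, which minimizes $yf(x')$, and it does not depend on $s$.

\begin{example*}[One shared parameter]
For $k=m=1$, the classifier is $\sign(f+\tau)$ if $s_0\le s_1$ and $\sign(f-\tau)$ otherwise. Along every minimizing sequence, its limiting risk is at most $(3/2+\gamma)\risk^\star_{\varepsilon,\PP}$. Without the shared parameter, no convex surrogate with one rule guarantees a factor below $2$. The change to the loss is small: $\varphi$ is uniformly within $2\kappa$ of its value for $\kappa=0$, which is a quarter of the modified Huber loss.
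\end{example*}

\section{Towards Exact Consistency}
\label{sec:topo}

Within Definition~\ref{def:surrogate}, exact consistency requires a non-convex loss. One may still hope for a risk that resembles a convex function, for example one that becomes convex after a homeomorphic change of variables. We show that such risks obey the same lower bound.

\subsection{The Lower Bound without Convexity}

A space is \emph{$q$-connected} if it is non-empty and every continuous map into it from a sphere of dimension at most $q$ extends to the ball. Thus $(-1)$-connected means non-empty and $0$-connected means path-connected. Contractible spaces are $q$-connected for all $q$.

\begin{defn}
A surrogate is \emph{continuous} if $W$ is finite-dimensional, $\FF$ carries a norm for which point evaluations are continuous, and each $L(x,y,\cdot)$ is continuous. A continuous surrogate is \emph{$q$-connected} if the set $\{\theta:\risk_{L,\PP}(\theta)<\risk^\star_{L,\PP}+\delta\}$ is $q$-connected for every finitely supported $\PP$ and every $\delta>0$.
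\end{defn}

\begin{thm}
\label{thm:topo}
Assume that $\XX$ contains $n$ pairwise disjoint balls of radius $\varepsilon$. The conclusion of Theorem~\ref{thm:lower} holds for every continuous, $(n-1)$-connected $(k,m)$-surrogate. In particular, a continuous, $k$-connected $(k,1)$-surrogate has gap at least $\frac1{2(k+1)}$.
\end{thm}

The proof is in Appendix~\ref{app:topo}.

\subsection{Consistent Surrogates with Optimal Connectivity}

For one decision rule, the degree of connectivity in Theorem~\ref{thm:topo} cannot be lowered.

\begin{prop}
\label{prop:join}
For every $k\ge0$, there is a continuous, $(k-1)$-connected $(k,1)$-surrogate such that, for all $\PP$ and $\theta$,
\[
\risk_{\varepsilon,\PP}(h_1^\theta)-\risk^\star_{\varepsilon,\PP}\le(k+1)\big(\risk_{L,\PP}(\theta)-\risk^\star_{L,\PP}\big).
\]
\end{prop}

This surrogate averages $k+1$ ramp losses with learned weights; see Appendix~\ref{app:join}. In particular, a continuous consistent surrogate with one rule and no shared parameter must have a sublevel set that is not path-connected. One shared parameter removes this obstruction.

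\section{Related Work and Discussions}

\paragraph{Convex losses in adversarial classification.}
\citet{bao2020} and \citet{awasthi2021} proved negative calibration results for convex losses over restricted hypothesis classes. The closest works to ours are \citet{meunier2022}, \citet{frank2023} and \citet{frank2024,frank2025}, which treat margin losses over all measurable functions with the sign rule. We take from the counterexample of Meunier et al.\ the idea of perturbing a score at a single point so that both labels are lost. In the positive direction, \citet{bungert2023} gave an exact convex relaxation whose minimizers have optimal level sets. \citet{li2023} showed that an almost optimal score yields an almost optimal classifier when the threshold is then optimized over the whole real line. In our terms, this uses an infinite list of decision rules. Theorem~\ref{thm:lower} shows that no finite list suffices. Theorem~\ref{thm:upper} shows that, up to any prescribed accuracy, the choice of threshold can be made inside the convex program.

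\paragraph{Elicitation and prediction dimension.}
The dimension needed by a consistent convex surrogate has been studied by \citet{ramaswamy2016} and \citet{finocchiaro2021}, and its trade-off with partial consistency by \citet{nueve2024}. These works count the coordinates of the local prediction, whereas only shared coordinates matter here. Our construction is inspired by \citet{frongillo2021}, who elicit a Bayes risk together with its minimizer by adding one parameter. The function $\varphi$ has the Fenchel--Young form \citep{blondel2020}, and its decomposition into cost-sensitive losses is that of \citet{schervish1989}. The adversarial version of this decomposition, Lemma~\ref{lem:layer}, is essentially due to \citet{li2023} for margin losses; see also \citet{frank2022}. We prove it in the form we need.

\paragraph{Topological arguments.}
Coloured covers are a classical tool of dimension theory \citep{ostrand1965}. Fixed point and covering theorems have been used to prove lower bounds for replicable learning \citep{chase2023,dixon2023}. The idea behind Proposition~\ref{prop:join}, that a component of weight zero can be moved at no cost, is familiar from the study of wide networks \citep{venturi2019}.

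\paragraph{Scope.}
Our results concern population risks and decision rules that read the score only at the point being classified. Theorem~\ref{thm:main} identifies an infimum, and we do not know whether it is attained in general. We have not optimized the coefficient of the surrogate excess risk in Theorem~\ref{thm:upper}.

\section{Conclusion}

The excess risk $1/2$ found by \citet{meunier2022} is the first value of an exact law, $\frac1{2m(k+1)}$. Richer scores and more elaborate convex losses cannot improve on this law, and a small perturbation of a standard loss approaches it. It would be interesting to find the corresponding law for more than two classes, where optimal classifiers are no longer level sets of one score.

\appendix
\section*{Appendix}

\section{Proof of Theorem~\ref{thm:lower}}
\label{app:lower}

We first describe a family of distributions. We then prove a lemma that uses no convexity, and finally deduce the theorem.

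\paragraph{The distributions.}
Let $I=\{0,\dots,k\}\times\{1,\dots,m\}$, so that $|I|=n$. Choose points $(x_z)_{z\in I}$ with pairwise disjoint balls $B_z=B_\varepsilon(x_z)$, and points $x'_z\in B_z\setminus\{x_z\}$. We call these $2n$ distinct points \emph{marked}. For $\eta\in Q:=[\frac14,\frac34]^I$, let
\[
\PP_\eta=\frac1n\sum_{z\in I}\big(\eta_z\delta_{(x_z,1)}+(1-\eta_z)\delta_{(x_z,-1)}\big).
\]
The input $x_z$ contributes $(1-\eta_z)/n$ to the adversarial risk of $h$ if $h\equiv1$ on $B_z$. It contributes $\eta_z/n$ if $h\equiv-1$ on $B_z$, and $1/n$ otherwise. Since the balls are disjoint, $\risk^\star_{\varepsilon,\PP_\eta}=\frac1n\sum_z\min(\eta_z,1-\eta_z)$.

We say that $h$ \emph{fails at $z$ under $\eta$} in each of the following cases:
\begin{itemize}
\item[(F1)] $h(x_z)=-1$ and $\eta_z=\frac34$;
\item[(F2)] $h(x_z)=1$ and $\eta_z=\frac14$;
\item[(F3)] $h(x_z)\ne h(x'_z)$.
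\end{itemize}
In each case the contribution of $x_z$ exceeds its minimum by at least $\frac1{2n}$. Hence
\begin{equation}
\label{eq:fail}
h\text{ fails at some }z\text{ under }\eta\quad\Longrightarrow\quad
\risk_{\varepsilon,\PP_\eta}(h)\ge\risk^\star_{\varepsilon,\PP_\eta}+\frac1{2n}.
\end{equation}

\paragraph{Stability of the surrogate excess risk.}
Write $G(\eta)=\risk^\star_{L,\PP_\eta}$ and $\Delta_\eta(\theta)=\risk_{L,\PP_\eta}(\theta)-G(\eta)$. Evaluating the risk at one fixed $\theta$ shows that $\bar G=\sup_QG$ is finite. Let $\eta,\eta'\in Q$ and $\zeta=\|\eta-\eta'\|_\infty$. Then $\PP_\eta\le(1+4\zeta)\PP_{\eta'}$, and the same holds with $\eta$ and $\eta'$ exchanged. Since $L\ge0$, we get $\risk_{L,\PP_\eta}\le(1+4\zeta)\risk_{L,\PP_{\eta'}}$ and $|G(\eta)-G(\eta')|\le4\zeta\bar G$. Thus $G$ is continuous and, with $K=4+8\bar G$,
\begin{equation}
\label{eq:stable}
\Delta_{\eta'}(\theta)\le1\quad\Longrightarrow\quad
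\Delta_\eta(\theta)\le\Delta_{\eta'}(\theta)+K\|\eta-\eta'\|_\infty.
\end{equation}

\paragraph{Changing a score at one marked point.}
Evaluation at the marked points is a linear surjection $\FF\to W^{2n}$. Fix a linear right inverse. Let $\Pi_zf$ be the image under this inverse of the vector equal to $f(x_z)$ at $x_z$ and to $0$ at the other marked points. Then $\Pi_z:\FF\to\FF$ is linear, $\Pi_z^2=\Pi_z$, and $\Pi_z\Pi_{z'}=0$ for $z\neq z'$.

\begin{defn}
Let $\delta>0$. A \emph{$\delta$-selection} consists of a normed subspace $V\subset\FF$, a set $S'\subset S$ and a continuous map $\eta\mapsto(f_\eta,s_\eta)$ from $Q$ to $V\times S'$ such that:
(i) each $\Pi_z$ maps $V$ continuously into $V$;
(ii) each $L(x_z,\pm1,\cdot)$ is continuous on $V\times S'$;
(iii) $\Delta_\eta(f_\eta,s_\eta)\le\delta$ for all $\eta\in Q$.
\end{defn}

\begin{lemma}
\label{lem:core}
If a $(k,m)$-surrogate has a $\delta$-selection for every $\delta\in(0,1]$, then it satisfies the conclusion of Theorem~\ref{thm:lower}.
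\end{lemma}

\begin{proof}
Fix a $\delta$-selection and let $\Sigma=\{s_\eta:\eta\in Q\}$, a compact subset of $S'$. Distances in $Q$ and in $\RR^k$ are taken in the supremum norm.

\medskip
\textbf{Step 1: mixing nearby parameters.}
For $0\le i\le k$, points $\eta,\eta^1,\dots,\eta^m\in Q$ and $s\in\Sigma$, consider
\begin{equation}
\label{eq:hybrid}
\hat\theta=(\hat f,s),\qquad \hat f=f_\eta+\sum_{j=1}^m\Pi_{(i,j)}(f_{\eta^j}-f_\eta).
\end{equation}
For each $j$ and $z=(i,j)$, we have
\begin{equation}
\label{eq:values}
\hat f(x_z)=f_{\eta^j}(x_z),\qquad \hat f(x'_z)=f_\eta(x'_z).
\end{equation}
For each $i$, the quantity $\Delta_\eta(\hat\theta)$ is a continuous function on the compact set $Q^{m+1}\times\Sigma$. It is at most $\delta$ when $s=s_\eta$ and $\eta^j=\eta$ for all $j$. By compactness there is $\rho>0$ such that, for every $i$,
\begin{equation}
\label{eq:rho}
\|s-s_\eta\|_\infty\le\rho\ \text{ and }\ \max_j\|\eta^j-\eta\|_\infty\le\rho
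\quad\Longrightarrow\quad\Delta_\eta(\hat\theta)\le2\delta.
\end{equation}

\textbf{Step 2: a coloured cover.}
Let $\alpha=\frac1{2(k+1)}$. The \emph{cubes of colour $i$}, for $0\le i\le k$, are the sets
\[
\rho\Big(q+\tfrac{i}{k+1}(1,\dots,1)+[\alpha,1-\alpha]^k\Big),\qquad q\in\mathbb Z^k.
\]
For $k=0$ there is one cube, the point $\RR^0$. The cubes are closed and have diameter at most $\rho$, and cubes of the same colour are disjoint.

The cubes cover $\RR^k$. Indeed, $u$ lies in no cube of colour $i$ only if some coordinate of $u/\rho$ is at distance less than $\alpha$ from $\mathbb Z+\frac i{k+1}$. A given coordinate has this property for at most one $i$. So the $k$ coordinates exclude at most $k$ of the $k+1$ colours.

Only finitely many cubes meet $\Sigma$. For each such cube $C$, fix $s_C\in C\cap\Sigma$ and let $Q_C=\{\eta\in Q:s_\eta\in C\}$, which is closed.

\medskip
\textbf{Step 3: a fixed point.}
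Let $C$ be one of these cubes, of colour $i$. Let $1\le j\le m$ and $z=(i,j)$. For all $\eta\in Q$, define
\begin{gather*}
\sigma_{C,j}(\eta)=\psi_j(x_z,f_\eta(x_z),s_C),\qquad
D^\pm_{C,j}(\eta)=\min\big\{\rho,\ \operatorname{dist}(\eta,\{\sigma_{C,j}=\pm1\})\big\},\\
\Phi_{C,j}(\eta)=\frac12+\frac{D^+_{C,j}(\eta)-D^-_{C,j}(\eta)}{4\rho},
\end{gather*}
where the distance to the empty set is $+\infty$. Whatever the function $\sigma_{C,j}$, the function $\Phi_{C,j}$ is continuous with values in $[\frac14,\frac34]$.

The sets $Q_C$ with $C$ of colour $i$ are closed, disjoint and finite in number. By the Tietze extension theorem, there is a continuous $\Phi_z:Q\to[\frac14,\frac34]$ that equals $\Phi_{C,j}$ on $Q_C$ for each such $C$. By Brouwer's theorem, the map $(\Phi_z)_{z\in I}:Q\to Q$ has a fixed point $\eta$.

\medskip
\textbf{Step 4: every rule fails.}
Choose a cube $C$ containing $s_\eta$, and let $i$ be its colour. For each $j$ and $z=(i,j)$, we have $\eta_z=\Phi_{C,j}(\eta)$. We choose $\eta^j$ as follows.
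\begin{itemize}
\item If $D^+_{C,j}(\eta)=\rho$, then $\sigma_{C,j}(\eta)=-1$. Hence $D^-_{C,j}(\eta)=0$ and $\eta_z=\frac34$. Take $\eta^j=\eta$.
\item If $D^-_{C,j}(\eta)=\rho$, then in the same way $\sigma_{C,j}(\eta)=1$ and $\eta_z=\frac14$. Take $\eta^j=\eta$.
\item Otherwise, $\sigma_{C,j}$ takes both values within distance $\rho$ of $\eta$. Take $\eta^j$ within this distance such that $\sigma_{C,j}(\eta^j)\neq\psi_j(x'_z,f_\eta(x'_z),s_C)$.
\end{itemize}
Define $\hat\theta$ by \eqref{eq:hybrid} with $s=s_C$. By \eqref{eq:rho}, $\Delta_\eta(\hat\theta)\le2\delta$. By \eqref{eq:values}, the three cases give (F1), (F2) and (F3) respectively. So $h_j^{\hat\theta}$ fails at $(i,j)$ under $\eta$, for every $j$.

\medskip
\textbf{Step 5: a single distribution.}
Apply Steps 1--4 with $\delta_t\le\frac12$ tending to $0$. Call the resulting fixed points $\eta^{(t)}$ and the resulting parameters $\theta_t$. After passing to a subsequence, $\eta^{(t)}$ converges to some $\eta^\star\in Q$, the colour $i$ is constant, and for each $j$ the type of failure is constant.

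If this type is (F1) or (F2), the coordinate $\eta^{(t)}_{(i,j)}$ does not depend on $t$, so it equals $\eta^\star_{(i,j)}$. Type (F3) does not involve $\eta$. Hence every $h_j^{\theta_t}$ fails at $(i,j)$ under $\eta^\star$. By \eqref{eq:stable},
\[
\Delta_{\eta^\star}(\theta_t)\le2\delta_t+K\|\eta^{(t)}-\eta^\star\|_\infty\longrightarrow0.
\]
The lemma follows with $\PP=\PP_{\eta^\star}$, using \eqref{eq:fail} and $\risk^\star_{\varepsilon,\PP}\le\frac12$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $\delta\in(0,1]$. Triangulate $Q$ into finitely many simplices of diameter at most $\delta/(2K)$. For each vertex $v$, choose $\theta_v=(f_v,s_v)$ with $\Delta_v(\theta_v)<\delta/2$. We may assume that $s_v$ lies in the relative interior $S'$ of $S$. Indeed, by convexity, mixing $\theta_v$ with a fixed point of $\FF\times S'$ with a small enough weight preserves the strict inequality.

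Extend $v\mapsto\theta_v$ affinely on each simplex. If $\eta=\sum_v\lambda_vv$ in barycentric coordinates, convexity and \eqref{eq:stable} give
\[
\Delta_\eta\Big(\sum_v\lambda_v\theta_v\Big)\le\sum_v\lambda_v\Delta_\eta(\theta_v)\le\delta.
\]
Let $V$ be the span of all the $f_v$ and $\Pi_zf_v$, with any norm. It is finite-dimensional and stable under each $\Pi_z$, which gives (i). A finite convex function on the finite-dimensional, relatively open convex set $V\times S'$ is continuous, which gives (ii). We have built a $\delta$-selection, and Lemma~\ref{lem:core} applies.
\end{proof}

\section{Proof of Theorem~\ref{thm:upper}}
\label{app:upper}

\paragraph{Properties of the loss.}
Since $\beta_i\ge0$, the function $\varphi(y,\cdot,\cdot)$ is a maximum of jointly convex functions. So it is convex, and so is $L(x,y,\cdot)$. Taking $c=\mathbf 1_{y=1}$ shows that $\varphi\ge0$. The loss $L$ is finite because scores are bounded.

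At each $c$, at most one $\beta_i''(c)$ is non-zero, and $\|s-e_i\|^2\le2$. The choice of $\kappa$ therefore gives
\begin{equation}
\label{eq:w}
w_s(c):=-H_s''(c)=2-\kappa\sum_{i=0}^k\beta_i''(c)\|s-e_i\|^2\in[1,3].
\end{equation}
Thus $T_s:=-H_s'$ is an increasing $C^1$ bijection from $[0,1]$ onto $[-1,1]$. On every plateau, $T_s(c)=2c-1$.

Let $g_s$ equal $T_s^{-1}$ on $[-1,1]$, $0$ below $-1$, and $1$ above $1$. The maximum defining $\varphi(y,u,s)$ is attained only at $c=g_s(u)$. By Danskin's theorem, $\varphi$ is continuously differentiable and $\partial_u\varphi=g_s(u)-\mathbf 1_{y=1}$. Since $\varphi(y,u,s)=0$ when $yu\ge1$, we obtain
\begin{equation}
\label{eq:integral}
\varphi(-1,u,s)=\int_{-\infty}^ug_s(v)\,dv,\qquad
\varphi(1,u,s)=\int_u^{\infty}(1-g_s(v))\,dv.
\end{equation}

\paragraph{Cost-sensitive risks.}
Fix $\PP$ and write $\risk^\star=\risk^\star_{\varepsilon,\PP}$. For a Borel set $A\subset\XX$ and $c\in[0,1]$, let
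\begin{gather*}
a(A)=\PP[y=1,\ B_\varepsilon(x)\not\subset A],\qquad
b(A)=\PP[y=-1,\ B_\varepsilon(x)\cap A\ne\emptyset],\\
R_c(A)=(1-c)\,a(A)+c\,b(A),\qquad r(c)=\inf_AR_c(A).
\end{gather*}
The classifier with positive set $A$ has adversarial risk $a(A)+b(A)$. As $A$ grows, $a$ decreases and $b$ increases. Each map $c\mapsto R_c(A)$ is affine, non-negative and $1$-Lipschitz. Hence $r$ is concave, non-negative and $1$-Lipschitz.

\begin{lemma}
\label{lem:layer}
For every $(f,s)\in\FF\times S$,
\begin{equation}
\label{eq:layer}
\risk_{L,\PP}(f,s)\ge\int_0^1w_s(c)\,R_c(\{f\ge T_s(c)\})\,dc,
\end{equation}
with equality if $|f|\le1$. Moreover, $\inf_f\risk_{L,\PP}(f,s)=\int_0^1w_s(c)r(c)\,dc$.
\end{lemma}

\begin{proof}
Let $\overline f(x)$ and $\underline f(x)$ be the supremum and infimum of $f$ on $B_\varepsilon(x)$. By \eqref{eq:integral},
\[
L(x,-1,(f,s))=\int_\RR g_s(v)\mathbf 1_{v<\overline f(x)}\,dv,\qquad
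L(x,1,(f,s))=\int_\RR(1-g_s(v))\mathbf 1_{v>\underline f(x)}\,dv.
\]
We have $\PP[y=1,\underline f(x)<v]=a(\{f\ge v\})$ for all $v$. We also have $\PP[y=-1,\overline f(x)>v]=b(\{f\ge v\})$ for all but countably many $v$. By Tonelli's theorem,
\[
\risk_{L,\PP}(f,s)=\int_\RR R_{g_s(v)}(\{f\ge v\})\,dv.
\]
The integrand is non-negative, and it vanishes outside $[-1,1]$ if $|f|\le1$. Substituting $v=T_s(c)$ on $[-1,1]$ proves \eqref{eq:layer} and its equality case. In particular, $\inf_f\risk_{L,\PP}(f,s)\ge\int_0^1w_sr$.

For the reverse inequality, fix $N\ge1$. For $1\le l\le N$, choose a Borel set $E_l$ with $R_{l/N}(E_l)\le r(l/N)+N^{-2}$. Let $Z=\sum_l\mathbf 1_{E_l}$ and $E'_l=\{Z\ge l\}$. We claim that
\begin{equation}
\label{eq:sort}
\sum_{l=1}^NR_{l/N}(E'_l)\le\sum_{l=1}^NR_{l/N}(E_l).
\end{equation}
We compare the contributions of each $(x,y)$ to the two sides.
\begin{itemize}
\item Let $y=1$, and suppose that $B_\varepsilon(x)$ is contained in exactly $q$ of the sets $E_l$. The contribution to the right side is a sum of $N-q$ of the numbers $1-l/N$. Since $Z\ge q$ on the ball, the contribution to the left side is at most $\sum_{l>q}(1-l/N)$, the sum of the $N-q$ smallest of them.
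\item Let $y=-1$, and suppose that $B_\varepsilon(x)$ meets exactly $q$ of the sets $E_l$. The contribution to the right side is a sum of $q$ of the numbers $l/N$. Since $Z\le q$ on the ball, the contribution to the left side is at most $\sum_{l\le q}l/N$, the sum of the $q$ smallest of them.
\end{itemize}
This proves \eqref{eq:sort}. The differences $R_{l/N}(E'_l)-r(l/N)$ are non-negative and have sum at most $1/N$, so each is at most $1/N$.

Take $f=T_s(Z/N)$, so that $|f|\le1$. For $c\in(\frac{l-1}N,\frac lN]$, we have $\{f\ge T_s(c)\}=E'_l$, and the Lipschitz bounds give $R_c(E'_l)\le r(c)+3/N$. Hence $\risk_{L,\PP}(f,s)\le\int_0^1w_sr+9/N$. Let $N\to\infty$.
\end{proof}

\begin{proof}[Proof of the risk bound in Theorem~\ref{thm:upper}]
Fix $\theta=(f,s)$ and set
\[
\Delta=\risk_{L,\PP}(\theta)-\risk^\star_{L,\PP},\qquad
A_c=\{f\ge T_s(c)\},\qquad
\xi(c)=R_c(A_c)-r(c)\ge0,\qquad
\lambda=\frac{1+2\tau}{1-2\tau}.
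\]
The sets $A_c$ decrease with $c$. So $a(A_c)$ and $b(A_c)$ are monotone and $\xi$ is measurable. For $c\in J$ and every Borel set $A$,
\begin{equation}
\label{eq:window}
R_c(A)\ge(\tfrac12-\tau)\big(a(A)+b(A)\big),\qquad r(c)\le(\tfrac12+\tau)\risk^\star.
\end{equation}

\textbf{Step 1: decomposition of the excess risk.}
Since $r$ is concave, $\nu=-r''$ is a non-negative measure on $(0,1)$. Let
\[
M_i=\int\beta_i\,d\nu=-\int_0^1\beta_i''(c)r(c)\,dc\ge0,\qquad M=\sum_{i=0}^kM_i.
\]
Choose $s^\star\in S$ with $M_i=Ms_i^\star$ for all $i$. If $M=0$, any point of $S$ will do. By \eqref{eq:w}, for all $s'\in S$,
\[
\int_0^1w_{s'}r=2\int_0^1r+\kappa\sum_iM_i\|s'-e_i\|^2
=\int_0^1w_{s^\star}r+\kappa M\|s'-s^\star\|^2.
\]
Lemma~\ref{lem:layer} then gives $\risk^\star_{L,\PP}=\int_0^1w_{s^\star}r$. Combining this with \eqref{eq:layer} and $w_s\ge1$ yields
\begin{equation}
\label{eq:decomp}
\Delta\ge\int_0^1\xi(c)\,dc+\kappa M\|s-s^\star\|^2.
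\end{equation}

\textbf{Step 2: the selected block is light.}
Write $r'_-$ and $r'_+$ for the one-sided derivatives of $r$. Concavity and $r\ge0$ give $r'_-(c)\le r(c)/c$ and $-r'_+(c)\le r(c)/(1-c)$. Since $\sum_i\beta_i\le\mathbf 1_J$, we deduce from \eqref{eq:window} that
\[
M\le\nu(J)=r'_-(\tfrac12-\tau)-r'_+(\tfrac12+\tau)\le2\lambda\risk^\star.
\]
From now on $i=i(s)$, so that $s_i\le\frac1{k+1}$. Using the inequality $t\le\tau+\frac{t^2}{4\tau}$ with $t=\|s-s^\star\|$, and then \eqref{eq:decomp}, we get
\begin{equation}
\label{eq:light}
M_i\le M\Big(\frac1{k+1}+\|s-s^\star\|\Big)
\le2\lambda\Big(\frac1{k+1}+\tau\Big)\risk^\star+\frac{3\Delta}{\tau\omega^2}.
\end{equation}

\textbf{Step 3: good level sets between the thresholds.}
By \eqref{eq:decomp}, for each $0\le l\le m$ there is $c_l\in[p_{i,l},p_{i,l+1}]$ with $\xi(c_l)\le\Delta/\omega$. Let $a_l=a(A_{c_l})$, $b_l=b(A_{c_l})$ and $\mu_l=b_l-a_l$. By \eqref{eq:window} and $\tau\le\frac1{12}$,
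\begin{equation}
\label{eq:good}
a_l+b_l\le\lambda\risk^\star+\frac{3\Delta}\omega.
\end{equation}
The number $\mu_l$ is the slope of $c\mapsto R_c(A_{c_l})$. Hence, for all $c\in[0,1]$,
\[
r(c)\le R_c(A_{c_l})\le r(c_l)+\frac\Delta\omega+(c-c_l)\mu_l.
\]
Apply this with $(l,c)=(0,c_0-\omega)$ and with $(l,c)=(m,c_m+\omega)$. By concavity of $r$,
\begin{align*}
\mu_0&\le\frac{r(c_0)-r(c_0-\omega)}\omega+\frac\Delta{\omega^2}\le r'_+(c_0-\omega)+\frac\Delta{\omega^2},\\
\mu_m&\ge\frac{r(c_m+\omega)-r(c_m)}\omega-\frac\Delta{\omega^2}\ge r'_-(c_m+\omega)-\frac\Delta{\omega^2}.
\end{align*}
The interval $(c_0-\omega,c_m+\omega)$ lies in the plateau of $\beta_i$. Therefore
\begin{equation}
\label{eq:slopes}
\mu_0-\mu_m\le\nu\big((c_0-\omega,c_m+\omega)\big)+\frac{2\Delta}{\omega^2}\le M_i+\frac{2\Delta}{\omega^2}.
\end{equation}

\textbf{Step 4: the risk of the decision rules.}
For $1\le j\le m$, we have $T_s(p_{i,j})=2p_{i,j}-1$, so the positive set of $h_j^\theta$ is $A_{p_{i,j}}$. Since $c_{j-1}\le p_{i,j}\le c_j$, this set contains $A_{c_j}$ and is contained in $A_{c_{j-1}}$. Thus
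\[
\risk_{\varepsilon,\PP}(h_j^\theta)\le a_j+b_{j-1}
=\frac{a_j+b_j}2+\frac{a_{j-1}+b_{j-1}}2+\frac{\mu_{j-1}-\mu_j}2.
\]
The last term telescopes when we average over $j$. By \eqref{eq:good}, \eqref{eq:slopes} and \eqref{eq:light},
\begin{align*}
\frac1m\sum_{j=1}^m\risk_{\varepsilon,\PP}(h_j^\theta)
&\le\lambda\risk^\star+\frac{3\Delta}\omega+\frac{M_i}{2m}+\frac\Delta{m\omega^2}\\
&\le\lambda\Big(1+\frac1n+\tau\Big)\risk^\star+\Big(\frac3\omega+\frac1{\omega^2}+\frac3{2\tau\omega^2}\Big)\Delta.
\end{align*}
Since $\tau\le\frac1{12}$, we have $\lambda\le1+\frac{24}5\tau$ and $1+\frac1n+\tau\le\frac{25}{12}$. So the coefficient of $\risk^\star$ is at most $1+\frac1n+11\tau\le1+\frac1n+\gamma$. The coefficient of $\Delta$ is at most $2/(\tau\omega^2)$. As $\omega\ge\tau/(3n)$, this is at most $18n^2/\tau^3\le n^2(32/\gamma)^3$.
\end{proof}

\section{Proof of Theorem~\ref{thm:topo}}
\label{app:topo}

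\begin{proof}
We use the notation of Appendix~\ref{app:lower}. By Lemma~\ref{lem:core}, it suffices to build a $\delta$-selection for each $\delta\in(0,1]$. Take $V=\FF$ and $S'=S$. Condition (ii) holds by assumption. Each $\Pi_z$ is a point evaluation followed by a linear map on the finite-dimensional space $W$, so condition (i) holds too.

Let $\delta'=\delta/(2n+1)$, and triangulate $Q$ into finitely many simplices of diameter at most $\delta'/K$. By induction on $q=0,\dots,n$, we define a continuous map $\eta\mapsto\theta(\eta)$ on the $q$-skeleton such that
\[
\Delta_\eta(\theta(\eta))<(2q+1)\delta'.
\]
For $q=0$, choose an almost optimal parameter at each vertex. Suppose that the map is defined for some $q\le n-1$, and consider a $(q+1)$-simplex with a vertex $v$. By \eqref{eq:stable}, its boundary, which is a $q$-sphere, is mapped into the set $\{\Delta_v<(2q+2)\delta'\}$. This set is $(n-1)$-connected, so the map extends to the simplex with values in the same set. Applying \eqref{eq:stable} again gives $\Delta_\eta(\theta(\eta))<(2q+3)\delta'$ on the simplex. This completes the induction, and the case $q=n$ is condition (iii).
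\end{proof}

\section{Proof of Proposition~\ref{prop:join}}
\label{app:join}

We use three standard facts.
\begin{enumerate}
\item A metric space that is the union of two open sets is homotopy equivalent to the double mapping cylinder of the two inclusions of their intersection \citep[Proposition~4G.2]{hatcher2002}.
\item A map of such diagrams that is a homotopy equivalence on each of the three spaces induces a homotopy equivalence of double mapping cylinders \citep[Proposition~4G.1]{hatcher2002}.
\item The join of a non-empty space and a $q$-connected space is $(q+1)$-connected \citep[Lemma~2.3]{milnor1956}.
\end{enumerate}

\begin{proof}
Let $\FF_0$ be the space of bounded Borel functions $\XX\to\RR$ with the supremum norm. Let $\FF=\FF_0^{k+1}$, let $S$ be the simplex of Section~\ref{sec:positive}, and let $\phi(t)=\min(1,\max(0,1-t))$. Define
\[
L(x,y,(f,s))=\sum_{i=0}^ks_i\sup_{x'\in B_\varepsilon(x)}\phi(yf_i(x')).
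\]
The classifier is $\sign f_i$, where $i$ is the first index of a largest coordinate of $s$. This surrogate is continuous.

\medskip
\textbf{The risk bound.}
For $g\in\FF_0$, let $U(g)=\EE_\PP[\sup_{x'\in B_\varepsilon(x)}\phi(yg(x'))]-\risk^\star_{\varepsilon,\PP}$. Since $\phi=1$ on $(-\infty,0]$, we have
\[
U(g)\ge\risk_{\varepsilon,\PP}(\sign g)-\risk^\star_{\varepsilon,\PP}\ge0,
\]
and the first inequality is an equality when $g$ takes values in $\{-1,1\}$. Hence $\inf U=0$; this is the bound for the $\rho$-margin loss in \citet{frank2023}. The surrogate excess risk is therefore $\sum_is_iU(f_i)$. The selected index has $s_i\ge\frac1{k+1}$, which gives the claimed bound.

\medskip
\textbf{Connectivity.}
Let $\delta>0$. The function $U$ is $1$-Lipschitz, so $O=\{U<\delta\}$ is open and non-empty. The sublevel set $\mathcal N=\{(f,s):\sum_is_iU(f_i)<\delta\}$ projects onto
\[
\mathcal D_k=\{f\in\FF_0^{k+1}: f_i\in O\text{ for some }i\}.
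\]
This projection has convex fibres. It also has a continuous section, obtained by taking $s_i$ proportional to $\max(0,\delta-U(f_i))$. Straight-line homotopies in the fibres show that $\mathcal N$ is homotopy equivalent to $\mathcal D_k$.

We show by induction that $\mathcal D_k$ is $(k-1)$-connected. The set $\mathcal D_0=O$ is non-empty. For $k\ge1$, the set $\mathcal D_k$ is the union of the open sets $O\times\FF_0^k$ and $\FF_0\times\mathcal D_{k-1}$, whose intersection is $O\times\mathcal D_{k-1}$. Since $\FF_0$ is contractible, facts 1 and 2 show that $\mathcal D_k$ is homotopy equivalent to the double mapping cylinder of the projections
\[
O\longleftarrow O\times\mathcal D_{k-1}\longrightarrow\mathcal D_{k-1}.
\]
This is the join of $O$ and $\mathcal D_{k-1}$, which is $(k-1)$-connected by fact 3 and the induction hypothesis.
\end{proof}

\end{document}
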